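\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\On}{\mathrm{O}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Approximated homomorphisms of Cartan motion groups via symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\"Ozye\c{s}il, Sharon and Singer reduce synchronization over a Cartan motion group to synchronization over a compact group. The reduction rests on their result that two maps, the group contraction and the polar projection, preserve inverses exactly and products up to an error of order $\lambda^{-2}$, where $\lambda$ is a scale parameter. We prove this for both maps with one short argument, which expands neither of them. The error vanishes when either factor has no translational part, and a smooth function of $(s,t)$ that vanishes on both axes is $\bigO(st)$. We then revisit two applications, the comparison of cost functions and the spectral gap under noise.
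\end{abstract}

\section{Introduction} \label{sec:intro}

In synchronization over a group, one observes corrupted versions of some of the ratios $g_ig_j^{-1}$ and looks for the elements $g_1,\ldots,g_n$. When the group is compact, its elements can be written as orthogonal matrices, and eigenvector methods or semidefinite relaxations apply \cite{singer}. The group $\SE(d)$ of rigid motions has no such faithful representation. The same obstacle appears for the other Cartan motion groups $K\ltimes V$, in which a compact group $K$ acts on a vector space $V$ of translations.

\"Ozye\c{s}il, Sharon and Singer \cite{oss} get around this obstacle by compactification. They divide all translations by a large number $\lambda$, send the data to a compact group, solve the problem there, and map the solution back. They propose two maps for this purpose. One is the contraction map of Dooley and Rice \cite{dooley}, which has its origin in the work of In\"on\"u and Wigner \cite{inonu}. The other replaces the matrix of a rigid motion by its orthogonal polar factor, as in \cite{larochelle}. The result that justifies the method is that both maps are \emph{approximated homomorphisms}: they respect inversion, and they respect multiplication up to $\bigO(\lambda^{-2})$ \cite[Propositions 3.1 and 3.4]{oss}. No statement in \cite{oss} carries the label of a theorem, and this is the one we regard as its main theorem. Its first half is quoted as a theorem in the follow-up paper \cite{bhs}.

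The earlier proofs that we know of treat one map at a time. They expand or differentiate it explicitly, and then check that the terms of order $\lambda^{-1}$ cancel. We show that the cancellation is forced by symmetry. Both maps commute with multiplication by $K$ on either side, so they preserve a product exactly whenever one of its two factors lies in $K$. Smoothness does the rest. The proof uses only the singular value decomposition and calculus, and it bounds the error by a multiple of the product of the lengths of the two translations.

The calculus step is classical. It is the usual way to show that the commutator of two small elements of a Lie group is much smaller than both, as in the construction of Zassenhaus neighborhoods, see e.g., \cite[Section 4.1]{thurston}. Our contribution is the observation that this step applies to the error of a compactification, where it replaces all of the computations.

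The paper has the following structure. Section~\ref{sec:background} defines the two maps and reviews the existing proofs. Section~\ref{sec:main} contains the main result and its entire proof. Section~\ref{sec:application} is a complement, which treats the cost comparison and the noise condition of \cite{oss}, the latter with corrected constants. The proofs for that section are in Appendix~\ref{app:proofs}, and the main result does not depend on them.

\section{Compactification of Cartan motion groups -- background} \label{sec:background}

\subsection{The groups and the two maps}

Let $G$ be a compact Lie group. We fix a faithful orthogonal representation, so that $G\subset\On(m)$ and the Lie algebra $\mathfrak g$ consists of skew symmetric matrices. Let $K$ be a closed subgroup of $G$, and let $V\subset\mathfrak g$ be a nonzero subspace with $kVk^{-1}=V$ for all $k\in K$. We equip $V$ with any Euclidean norm $\norm{\cdot}$. The group $G_0=K\ltimes V$ has the product
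\[
(k_1,v_1)(k_2,v_2)=(k_1k_2,\;v_1+k_1v_2k_1^{-1}),
\]
and we identify $k\in K$ with $(k,0)$. A \emph{Cartan motion group} is the case where $\mathfrak g=\mathfrak k\oplus V$ is a Cartan decomposition, with $\mathfrak k$ the Lie algebra of $K$. We shall not need this extra structure. The first of the two maps is
\[
\Psi\colon G_0\to G,\qquad \Psi(k,v)=e^{v}k .
\]

\begin{example}[Rigid motions] \label{ex:se}
Take $G=\SO(d+1)$, and let $K$ and $V$ consist of the matrices
\[
k=\begin{bmatrix}\mu&0\\0&1\end{bmatrix},\quad \mu\in\SO(d),
\qquad\text{and}\qquad
v=\begin{bmatrix}0&b\\-b^T&0\end{bmatrix},\quad b\in\R^d .
\]
Then $G_0=\SE(d)$, and we also write $(\mu,b)$ for $(k,v)$. This group has the affine representation $g=\left[\begin{smallmatrix}\mu&b\\0&1\end{smallmatrix}\right]$, in which every $k\in K$ is represented by itself.
\end{example}

The second map is the orthogonal polar factor of the affine representation,
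\[
\Phi\colon\SE(d)\to\SO(d+1),\qquad \Phi(g)=g\,(g^Tg)^{-1/2}.
\]
Thus $\Phi(g)=PQ^T$ whenever $g=P\Sigma Q^T$ with $P,Q$ orthogonal and $\Sigma$ positive diagonal. Both maps are smooth, because the matrix exponential and the square root of a positive definite matrix are smooth.

For a map $\Theta$ on $G_0$ and $\lambda>0$, put $\Theta_\lambda(k,v)=\Theta(k,v/\lambda)$. Then $\Psi_\lambda$ are the contraction maps and $\Phi_\lambda$ are the polar projections of \cite{oss}. In the terminology of that paper, $\Theta_\lambda$ is an approximated homomorphism if, for all $g,g_1,g_2\in G_0$,
\begin{equation} \label{eq:def}
\Theta_\lambda(g^{-1})=\Theta_\lambda(g)^{-1},
\qquad
\norm{\Theta_\lambda(g_1g_2)-\Theta_\lambda(g_1)\Theta_\lambda(g_2)}_F=\bigO(\lambda^{-2}).
\end{equation}
Here $\norm{\cdot}_F$ is the Frobenius norm, and the implied constant may depend on $g_1$ and $g_2$.

\subsection{An overview of the existing proofs}

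For $\Psi_\lambda$, the proof in \cite{oss} uses the infinite Zassenhaus product. Its convergence is secured by the hypothesis $\norm{v_1}+\norm{v_2}\le0.59\lambda$ on the translational parts of $g_1$ and $g_2$. Bendory, Hadi and Sharon \cite[Lemma 2.12 and Corollary 2.13]{bhs} remove this hypothesis for $\SE(2)$, by means of an estimate on $e^{A+B}-e^Ae^B$ that holds for general matrices. Two classical estimates serve the same purpose. One comes from multiplying Taylor expansions, as in the proof of the Lie product formula \cite[Chapter IX]{bhatia}. The other is the commutator bound for the Trotter error \cite{suzuki,childs}, recalled in Lemma~\ref{lem:exp} below.

For $\Phi_\lambda$, the only proof we know is the one in \cite[Appendices A.1 and A.2]{oss}. It finds the singular vectors of a translation matrix, derives a closed formula for $\Phi_\lambda$, and estimates the four blocks of the error one by one.

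The classical estimates already make the case of $\Psi_\lambda$ short. For that map alone our saving is modest: we keep the algebraic identities that every proof uses, and drop the expansion. The main saving is that the same lines also prove the case of $\Phi_\lambda$.

\section{The approximated homomorphism property} \label{sec:main}

We state the result in a uniform version.

\begin{prop} \label{prop:main}
Let $\Theta$ be either $\Psi$, on any group $G_0$ as above, or $\Phi$, on $G_0=\SE(d)$. Then $\Theta_\lambda(g^{-1})=\Theta_\lambda(g)^{-1}$ for all $g\in G_0$ and $\lambda>0$. Moreover, for every $r>0$ there is a constant $C_r$ such that
\begin{equation} \label{eq:main}
\norm{\Theta_\lambda(g_1g_2)-\Theta_\lambda(g_1)\Theta_\lambda(g_2)}_F\le C_r\,\frac{\norm{v_1}\,\norm{v_2}}{\lambda^2}
\end{equation}
for all $\lambda>0$ and all $g_i=(k_i,v_i)$ with $\norm{v_1},\norm{v_2}\le r\lambda$.
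\end{prop}

\begin{proof}
Since $(k,v)\mapsto(k,v/\lambda)$ is an automorphism of $G_0$, we may take $\lambda=1$. Both maps send the identity to $I$ and satisfy
\begin{equation} \label{eq:sym}
\Theta(hgh')=h\,\Theta(g)\,h',\qquad \Theta(g^{-1})=\Theta(g)^{-1},\qquad h,h'\in K,\quad g\in G_0 .
\end{equation}
For $\Psi$, this follows from $h(k,v)h'=(hkh',hvh^{-1})$, $e^{hvh^{-1}}=he^vh^{-1}$ and $(k,v)^{-1}=k^{-1}(I,-v)$. For $\Phi$, it holds because $g=P\Sigma Q^T$ gives $hgh'=(hP)\Sigma(Q^Th')$ and $g^{-1}=Q\Sigma^{-1}P^T$.

Write $v_i=\norm{v_i}u_i$ with unit vectors $u_i$, and set
\[
\Delta(s,t)=\Theta\big((k_1,su_1)(k_2,tu_2)\big)-\Theta(k_1,su_1)\,\Theta(k_2,tu_2).
\]
If $s=0$ or $t=0$, then one of the two factors lies in $K$, and $\Delta(s,t)=0$ by \eqref{eq:sym}. Therefore
\[
\Theta(g_1g_2)-\Theta(g_1)\Theta(g_2)=\int_0^{\norm{v_1}}\!\!\int_0^{\norm{v_2}}\partial_s\partial_t\Delta(s,t)\,dt\,ds .
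\]
The integrand is continuous in $(s,t,k_1,k_2,u_1,u_2)$, and for $s,t\in[0,r]$ these variables range over a compact set. Take $C_r$ to be the maximum of its norm on that set.
\end{proof}

The choice $r=0.59$ contains \cite[Proposition 3.1]{oss}. For arbitrary fixed $g_1,g_2$, any $r\ge\max\{\norm{v_1},\norm{v_2}\}$ gives \eqref{eq:def} on the whole range $\lambda\ge1$, for both maps. In particular, we obtain \cite[Proposition 3.4]{oss}.

The proof applies to every smooth map $\Theta\colon G_0\to\On(m)$ that sends the identity to $I$ and satisfies \eqref{eq:sym}. Here is one such map beyond those of \cite{oss}.

\begin{example}[Polar projection for the matrix motion group]
The group $(\On(d)\times\On(\ell))\ltimes\R^{d\times\ell}$, in which $(\mu,\eta)$ acts by $B\mapsto\mu B\eta^T$, is represented by the matrices $\left[\begin{smallmatrix}\mu&B\eta\\0&\eta\end{smallmatrix}\right]$. Once again the elements of $K$ are represented by themselves. Hence the orthogonal polar factor satisfies \eqref{eq:sym}, and it defines an approximated homomorphism into $\On(d+\ell)$.
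\end{example}

\section{Application to synchronization} \label{sec:application}

We turn to two further statements of \cite{oss}, both of which concern the contraction $\Psi_\lambda$.

\subsection{Comparing the cost functions}

The least squares cost on $G_0$ is built from the distance
\[
d_H\big((k,v),(k',v')\big)^2=\norm{k-k'}_F^2+\norm{v-v'}^2 ,
\]
while the cost on $G$ is built from the Frobenius norm. The following is \cite[Proposition 4.2]{oss}, with an explicit constant and with no assumption on the injectivity radius. Fix $L$ such that $\norm{v}_F\le L\norm{v}$ on $V$.

\begin{prop} \label{prop:cost}
Let $g_1=(k_1,v_1)$, $g_2=(k_2,v_2)$ and $g$ be elements of $G_0$, and put $h=k_1k_2^{-1}$ and $c=[v_1,hv_2h^{-1}]$. Then, for every $\lambda>0$,
\[
\norm{\Psi_\lambda(g_1)\Psi_\lambda(g_2)^{-1}-\Psi_\lambda(g)}_F^2\le d_H(g_1g_2^{-1},g)^2+\frac{4mL^2+\sqrt m\,\norm{c}_F}{\lambda^2}.
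\]
\end{prop}

See Appendix~\ref{app:cost} for the proof.

\subsection{Notes on the noise condition}

We use the model of \cite[Proposition 4.6]{oss} over $\SE(d)$, so $m=d+1$. Let $\upsilon\in\SO(d)$ and $a\in\R^d$ be independent random variables. Assume that $\E\upsilon=\beta I$ with $0\le\beta\le1$, and that $a$ and $-a$ have the same law. Let $W$ be the symmetric $n\times n$ block matrix with $W_{ii}=0$ whose blocks $W_{ij}$, $i<j$, are independent copies of $\Psi_\lambda(\upsilon,a)$. The measurement matrix is $RWR^T$, where $R$ is block diagonal and holds the unknown rotations. Its eigenvalues $\sigma_1\ge\cdots\ge\sigma_{mn}$ are those of $W$.

The mean of a block can be found without integrating over $G/K$. Write $a/\lambda=\phi u$ with $\phi\ge0$ and $u$ a unit vector. The exponential is a rotation by the angle $\phi$ in a plane, so
\[
\Psi_\lambda(\upsilon,a)=
\begin{bmatrix}I-(1-\cos\phi)uu^T&(\sin\phi)u\\-(\sin\phi)u^T&\cos\phi\end{bmatrix}
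\begin{bmatrix}\upsilon&0\\0&1\end{bmatrix}.
\]
The off-diagonal blocks are odd in $a$. Hence, with $S=\E[(1-\cos\phi)uu^T]$,
\begin{equation} \label{eq:mean}
D:=\E W_{ij}=\diag\big(\beta(I-S),\;1-\tr S\big).
\end{equation}
Put $\alpha_1=\norm{S}_2$ and $\alpha_2=\tr S$, where $\norm{\cdot}_2$ is the spectral norm.

\begin{prop} \label{prop:noise}
Fix $d$, $\theta>1$ and $\varepsilon>0$, and allow $\lambda$ and the laws of $\upsilon$ and $a$ to depend on $n$. If
\begin{equation} \label{eq:cond}
\min\{(1-\alpha_1)\beta,\;1-\alpha_2\}\ge\frac{\theta}{\sqrt n},
\end{equation}
then, with probability tending to one as $n\to\infty$,
\[
\sigma_1-\max_{i>m}|\sigma_i|\ge\big(\theta+\theta^{-1}-2-\varepsilon\big)\sqrt n .
\]
If also $\norm{D}_2=\bigO(n^{-1/2})$, then the same holds with $\sigma_m$ in place of $\sigma_1$.
\end{prop}

See Appendix~\ref{app:noise} for the proof.

This is a corrected form of \cite[Proposition 4.6]{oss}, and not its literal statement. The condition there reads $\min\{(\gamma-\alpha_1)\beta,\gamma-\alpha_2\}>1/\sqrt n$, with constants given by weighted integrals, and the accompanying proof identifies the two quantities as the diagonal entries of $\E W_{ij}$. However, $\gamma$ is the integral of one weight in the statement and of another in the proof, and evenness of the density does not make $S$ diagonal. We therefore use the exact mean \eqref{eq:mean}. The margin $\theta$ gives the strict inequality an asymptotic meaning. For the threshold $1/\sqrt n$ over compact groups see \cite{singer,boumal}, and see \cite{romanov} for a rigorous analysis with uniformly distributed outliers.

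\section{Conclusion}

The contraction map and the polar projection are approximated homomorphisms for the same reason: they are smooth, and they commute with inversion and with multiplication by the compact subgroup. These properties can be checked without a closed formula for the map. The second order rate is thus shared by a large family of compactifications, and a choice among them has to rest on other criteria, such as the size of $C_r$ or the cost of mapping back.

\appendix

\section{Complementary proofs} \label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:cost}} \label{app:cost}

The explicit constant comes from two known estimates, see \cite{suzuki,childs} for the second. We include their standard proof.

\begin{lemma} \label{lem:exp}
If $A$ and $B$ are real skew symmetric matrices, then
\[
\norm{e^A-e^B}_F\le\norm{A-B}_F,\qquad \norm{e^{A+B}-e^Ae^B}_F\le\tfrac12\norm{[A,B]}_F .
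\]
\end{lemma}

\begin{proof}
For any matrix $X$, the derivative of $e^{tA}Xe^{(1-t)B}$ has norm $\norm{AX-XB}_F$. Hence $\norm{e^AX-Xe^B}_F\le\norm{AX-XB}_F$, and $X=I$ gives the first claim. The same inequality gives $\norm{[e^{tA},B]}_F\le t\norm{[A,B]}_F$ for $t\ge0$. The derivative of $e^{-t(A+B)}e^{tA}e^{tB}$ is $e^{-t(A+B)}[e^{tA},B]e^{tB}$, and integration over $[0,1]$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Write $g=(k,v)$ and $w=hv_2h^{-1}$, so that $g_1g_2^{-1}=(h,v_1-w)$. Consider the orthogonal matrices
\[
P=\Psi_\lambda(g_1)\Psi_\lambda(g_2)^{-1}=e^{v_1/\lambda}e^{-w/\lambda}h,\qquad
Q=e^{(v_1-w)/\lambda}h,\qquad T=e^{v/\lambda}k .
\]
Each has Frobenius norm $\sqrt m$, so the second estimate of Lemma~\ref{lem:exp} yields
\[
\norm{P-T}_F^2-\norm{Q-T}_F^2=2\langle Q-P,T\rangle\le\sqrt m\,\norm{c}_F/\lambda^2 .
\]
Let $x=\norm{Q-T}_F$ and $y=d_H(g_1g_2^{-1},g)$. By the first estimate and the Cauchy--Schwarz inequality,
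\[
x\le\norm{h-k}_F+\frac L\lambda\norm{v_1-w-v}\le\big(1+L^2/\lambda^2\big)^{1/2}\,y .
\]
Since $x^2\le4m$, we get $y^2\ge x^2(1-L^2/\lambda^2)\ge x^2-4mL^2/\lambda^2$. The two bounds together prove the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}} \label{app:noise}

We use the following consequence of the walk count of F\"uredi and Koml\'os \cite{fk}, see also \cite[Section 2.1.6]{agz}. For $p=\lceil\log^2n\rceil$ and large $n$, the complete graph on $n$ vertices has at most $2\cdot4^pn^{p+1}$ closed walks of length $2p$ in which no edge is traversed exactly once. The link between non-backtracking walks and Chebyshev polynomials that appears below is well known, see \cite{sodin}. Moment estimates for sums over paths are applied to spiked matrices in \cite{hopkins}.

\begin{proof}
Inequalities between random quantities are meant to hold with probability tending to one. Let $\rho=\norm{D}_2\le1$ and $Y=W-\E W$. By \eqref{eq:mean} and \eqref{eq:cond}, $D$ is symmetric and $\sqrt n\,D\succeq\theta I$.

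\emph{The noise eigenvalues.} Expand $\E\tr Y^{2p}$ as a sum over closed walks. A walk that traverses some edge exactly once contributes zero, and any other walk contributes at most $m(1+\rho)^{2p}$. By the count above and Markov's inequality,
\[
\norm{Y}_2\le(2+o(1))(1+\rho)\sqrt n .
\]
The matrix $\E W=(\mathbf 1\mathbf 1^T-I)\otimes D$ has $m$ positive eigenvalues, the largest being $(n-1)\rho$, and its other eigenvalues lie in $[-1,0]$. Weyl's inequalities give
\begin{equation} \label{eq:weyl}
\max_{i>m}|\sigma_i|\le\norm{Y}_2+1,\qquad \sigma_1\ge(n-1)\rho-\norm{Y}_2 .
\end{equation}
This proves the claim when $\sqrt n\,\rho\to\infty$. Passing to subsequences, we may therefore assume that $\rho=\bigO(n^{-1/2})$. Then $\norm{W}_2=\bigO(\sqrt n)$, and the first bound in \eqref{eq:weyl} is at most $(2+o(1))\sqrt n$. It remains to show that $\sigma_m>(t+t^{-1})\sqrt n$ for each fixed $t\in(1,\theta)$.

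\emph{A polynomial in $W$.} A walk $w=(i_0,\ldots,i_\ell)$ in the complete graph is non-backtracking if $i_{j+2}\ne i_j$ for all $j$. Put $W_w=W_{i_0i_1}\cdots W_{i_{\ell-1}i_\ell}$. Let the $(i,j)$ block of $A_\ell$ be the sum of $W_w$ over the non-backtracking walks of length $\ell$ from $i$ to $j$, so that $A_0=I$ and $A_1=W$. Since $W_{ij}W_{ji}=I$ for $i\ne j$,
\[
A_2=W^2-(n-1)I,\qquad A_{\ell+1}=WA_\ell-(n-2)A_{\ell-1},\quad \ell\ge2 .
\]
Define $q_0=1$, $q_1=x$ and $q_{\ell+1}=xq_\ell-q_{\ell-1}$. By induction, for each fixed $\ell$,
\begin{equation} \label{eq:cheb}
\norm{n^{-\ell/2}A_\ell-q_\ell(W/\sqrt n)}_2=\bigO(1/n),\qquad q_\ell(z+z^{-1})=\sum_{j=0}^{\ell}z^{\ell-2j}.
\end{equation}
Fix an odd $\ell$ with $(\ell+1)t^\ell<\theta^\ell$. Taking $z<0$, $|z|=1$ and $1\le z\le t$ in turn, we see that
\begin{equation} \label{eq:small}
q_\ell(x)\le(\ell+1)t^\ell\qquad\text{for all real } x\le t+t^{-1}.
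\end{equation}

\emph{Two moments.} The matrix $U=n^{-1/2}\,\mathbf 1\otimes I_m$ has orthonormal columns. Consider
\[
Z=n^{-\ell/2}\,U^TA_\ell U=n^{-1-\ell/2}\sum_wW_w ,
\]
where $w$ runs over all non-backtracking walks of length $\ell$. Take one such walk, or a pair of them with a common edge, and let $N\in\{\ell,2\ell\}$ be the total length. The graph traced out is connected. Say it has $\nu$ vertices and $\kappa\ge\nu-1$ edges, of which $s$ are traversed exactly once in total, so that $s\ge2\kappa-N$. Averaging first over these $s$ blocks replaces each of them by $D$, while all other factors are orthogonal. So the mean of $W_w$ in the first case, and the covariance of entries of $W_w$ and $W_{w'}$ in the second, is $\bigO(\rho^s)=\bigO(n^{N/2-\kappa})$.

For each of the finitely many values of $(\nu,\kappa)$ there are $\bigO(n^\nu)$ walks or pairs. The pairs thus contribute $\bigO(n^{\nu-\kappa-2})=\bigO(1/n)$ to the variance of an entry of $Z$, and pairs with no common edge contribute nothing. The single walks contribute $\bigO(n^{\nu-\kappa-1})$ to $\E Z$, which is $\bigO(1/n)$ unless the graph is a tree. A non-backtracking walk in a tree is a simple path. There are $n(n-1)\cdots(n-\ell)$ simple paths, and each has $\E W_w=D^\ell$. Hence $Z-(\sqrt n\,D)^\ell\to0$ in probability.

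Since $(\sqrt n\,D)^\ell\succeq\theta^\ell I$, it follows from \eqref{eq:cheb} that $U^Tq_\ell(W/\sqrt n)\,U\succ(\ell+1)t^\ell I$. By the min-max principle, at least $m$ eigenvalues of $q_\ell(W/\sqrt n)$ exceed $(\ell+1)t^\ell$. By \eqref{eq:small}, at least $m$ eigenvalues of $W/\sqrt n$ exceed $t+t^{-1}$, as required.
\end{proof}

\end{document}
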